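# The Fine-Grained Complexity of a Whole Training Run of Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

An attention layer is trained by taking many gradient steps on the same data. Alman and Song (NeurIPS 2024) showed that, for $n$ tokens in dimension $O(\log n)$, the cost of one gradient jumps from almost linear to quadratic when the entry bound $B$ crosses $\sqrt{\log n}$. We determine the cost of $T\le n$ consecutive steps, and find two further thresholds.

The first is at constant $B$: when $B=o(1)$, the whole run costs no more than one step. The second is at the edge of stability. If the learning rate times the smoothness of the loss is at most $2$, the run costs about $\sqrt T$ gradients. If this product is any constant above $2$, it costs about $T$ gradients. These running times are optimal under the Orthogonal Vectors and 3-Orthogonal Vectors hypotheses. For the number of passes over the data, we prove both thresholds unconditionally.

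## 1 Introduction

Training a large language model consists of a long chain of gradient computations, and on long inputs the attention layers dominate each of them. The cost of one link in this chain is well understood. Alman and Song gave almost-linear algorithms for the forward computation [AS23] and for the gradient [AS24] when the entries have magnitude $B=o(\sqrt{\log n})$. They also gave conditional quadratic lower bounds when $B=\omega(\sqrt{\log n})$.

A trainer, however, needs only the final weights. It is free to preprocess the data, reuse work, or skip steps whose effect it can predict. Results about one gradient therefore leave a gap of a factor $T$ in the cost of $T$ steps. Must that factor be paid, or can a run be computed faster than one step at a time?

We answer this question by building on the idea behind the lower bound of [AS24]. That proof adds up gradients along a path of weight matrices, using derivative bounds to argue that a few points of the path suffice. The output of gradient descent is also a sum of gradients along a path. For our algorithms, we show that few points of this path suffice. For our lower bounds, we design data that steers gradient descent along a long path, so that it adds up the answers to many separate hard problems.

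To our knowledge, the following conclusions are new.

- The time needed to train attention grows with the number of steps, and we determine the exponent. Earlier lower bounds for attention concern a single forward or backward computation.
- The stability limit of gradient descent is an exact threshold in running time.
- The forward and backward computations separate once preprocessing is allowed. For $B=o(\sqrt{\log n})$, almost-linear preprocessing lets one evaluate any row of the output at new weights in $n^{o(1)}$ time. For the gradient this is possible when $B=o(1)$, and conditionally impossible for every constant $B>0$.

### 1.1 Problem Definition

We use the loss of [AS24], with its fixed value weights absorbed into $A_3$.

**Definition 1.1 (Attention loss).** A *sequence* consists of queries, keys, values and targets $A_1,A_2,A_3,E\in\mathbb R^{n\times d}$. Its loss at $X\in\mathbb R^{d\times d}$ is
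$$L(X)=\tfrac12\left\|D(X)^{-1}\exp(A_1XA_2^\top/d)A_3-E\right\|_F^2,$$
where $\exp$ acts entrywise and $D(X)=\mathrm{diag}(\exp(A_1XA_2^\top/d)\mathbf 1)$. A *training set* is a list of $O(d)$ sequences. For a learning rate $\eta>0$, we write $f$ for $\eta$ times the sum of their losses.

**Definition 1.2 (Run).** An *$\epsilon$-run* of a function $f$, of length $T$, is a list $X_0,\dots,X_T$ such that $\|X_{t+1}-X_t+\nabla f(X_t)\|_F\le\epsilon$ for all $t<T$.

**Definition 1.3 (Attention training, $\mathsf{Train}(n,d,B,s,T,\epsilon)$).** The input is a training set, $\eta$ and $X_0$, with all numbers in $O(\log n)$-bit fixed point. It is promised that some convex set $\Omega$ contains every $\epsilon$-run from $X_0$ of length at most $T$, and that every $X\in\Omega$ satisfies

- $\|X\|_\infty\le\log n$,
- $\|A_1\|_\infty,\|A_1X\|_\infty,\|A_2\|_\infty\le B$ for every sequence,
- $\|\nabla^2f(X)\|\le s$ in operator norm.

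The task is to output the last point of some $\epsilon$-run of length $T$ from $X_0$. The set $\Omega$ is not part of the input.

**Remark 1.4.** The parameter $s$ is the learning rate times the smoothness of the loss. An $\epsilon$-run is what $T$ calls to an approximate gradient algorithm produce. Any point within $\epsilon$ of the exact $T$-th iterate is a valid output, so our lower bounds also apply to approximating that iterate.

### 1.2 Main Results

Let $d=O(\log n)$, $\epsilon=1/\mathrm{poly}(n)$ and $T=\lceil n^\alpha\rceil$, for constants $0<\alpha\le1$ and $s>0$. The table gives the time complexity of $\mathsf{Train}$, up to a factor $n^\delta$ for arbitrarily small $\delta>0$.

| Entry bound | $s\le2$ | $s>2$ | Lower bound from |
|---|---|---|---|
| $B=o(1)$ | $n$ | $n$ | reading the input |
| $\Omega(1)\le B\le o(\sqrt{\log n})$ | $\sqrt T\,n$ | $Tn$ | 2-OV |
| $\omega(\sqrt{\log n})\le B\le n^{o(1)}$ | $\sqrt T\,n^2$ | $Tn^2$ | 3-OV |

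Throughout, we put $\gamma=1/2$ if $s\le2$ and $\gamma=1$ if $s>2$.

**Theorem 1.5 (Lower bound, informal version of Theorem 5.6).** Under the 2-OV hypothesis, $\mathsf{Train}$ needs time $T^\gamma n^{1-o(1)}$ for every constant $B>0$, even with one sequence. Under the 3-OV hypothesis, it needs time $T^\gamma n^{2-o(1)}$ for $B=\omega(\sqrt{\log n})$.

**Theorem 1.6 (Upper bound, informal version of Theorem 4.3).** Deterministic algorithms attain all six entries of the table.

**Theorem 1.7 (Passes, informal version of Corollary 4.4 and Theorem 5.7).** With $n^{o(1)}$ bits of memory, one pass over the data suffices when $B=o(1)$. For $\Omega(1)\le B\le o(\sqrt{\log n})$, the optimal number of passes is $T^{\gamma\pm o(1)}$. No hypothesis is needed.

Our first algorithm carries the low-rank expansion of [AS23, AS24] through the softmax denominator, so that it no longer depends on $X$. Our second algorithm uses the fact that, for $s\le2$, the even and the odd iterates each trace a path of length $\widetilde O(\sqrt T)$.

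For the lower bounds we build a *track*: a loss on which every run visits about $T^\gamma$ prescribed points. When $s\le2$, the track is a gently sloping valley. When $s>2$, some coordinates can change sign at every step without decaying, and we use them to drive the others at an almost constant speed. A second, very small term of the loss tests each visited point against the data.

**Roadmap.** Section 2 reviews earlier work, and Section 3 collects notation and basic facts. Section 4 gives the algorithms. Section 5 proves the lower bounds from three lemmas, whose proofs are in the Appendix. Section 6 concludes.

## 2 Related Work

**Fine-grained Complexity.** Quadratic lower bounds for one forward computation appear in [KWH23, AS23, GHS+25, HAP+26], and for one gradient in [BIS17, AS24]. The closest result to ours is by Saha, Xu, Ye and Yu [SXYY26]. Under 3-OV, they show that the heads and layers of one forward computation cannot be amortized. Their reduction chooses the weights of every head. In our problem, all weights after $X_0$ are chosen by gradient descent, and amortization turns out to be possible.

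Much of this literature assumes the Strong Exponential Time Hypothesis, whose refutation was announced in 2026 (see [Gas26]). We use only the $k$-OV hypotheses, which remain open [Chu26]. Our Lemma 5.1 is the distributed PCP technique of [ARW17, Rub18, KLM19], reproved in the form we need. The extraction of Taylor coefficients from rescaled copies of a kernel, used in Lemma 5.3, follows [ACSS20].

**Fast Attention Computation.** Gupta, Huang, Saha, Xu and Ye [GHS+25] reduce one gradient to $O(d)$ forward computations. Like [AS24], this reads all the data at every step. Outside attention, polynomial summaries of a data set are used for generalized linear models in [HAB17], and local polynomial models of a gradient are used in [JMS20, XF22]. Our algorithms adapt these two ideas. A $\sqrt T$ speedup for quadratic losses is classical [SV14]. For $s<2$, our path length bound is the "improve or localize" principle of [JNJ18]; the endpoint $s=2$ needs an additional argument.

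**Transformer Training.** Cohen et al. [CKL+21] observed that full-batch training of neural networks typically settles just above $s=2$. Damian, Nichani and Lee [DNL23] explain how the resulting oscillation acts on the other coordinates, and our unstable track uses an effect of this kind. Our stable track is in the spirit of Nesterov's Chebyshev–Rosenbrock function [Jar13]. Chatziafratis, Roughgarden and Wang [CRW19] showed that online gradient descent can simulate polynomial-space computation, which concerns exponentially long runs.

## 3 Preliminary

Section 3.1 fixes notation, Section 3.2 states the hypotheses, and Section 3.3 records facts about a single step.

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector, the Frobenius norm of a weight matrix, and the operator norm of a Hessian or Jacobian. The largest absolute entry is $\|\cdot\|_\infty$, and $\circ$ is the entrywise product. Logarithms are natural, and $\widetilde O$ hides powers of $\log n$. Hidden constants may depend on all constants fixed earlier. We take $n$ sufficiently large, and in the lower bounds a power of two.

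Two functions are *$\delta$-close* on a set if their gradients and their Hessians differ by at most $\delta$ there.

### 3.2 Background on Complexity

The *value* of a tuple of Boolean vectors is the number of coordinates in which all of them equal $1$. The $k$-Orthogonal Vectors problem ($k$-OV) gives $k$ lists of $n$ Boolean vectors. It asks whether some tuple, with one vector from each list, has value $0$.

**Hypothesis 3.1 ($k$-OV).** For every $\delta>0$ there is $c\ge1$ such that no bounded-error randomized algorithm solves $k$-OV in dimension $c\log n$ in time $O(n^{k-\delta})$.

**Fact 3.2 ([KS92, Raz92]).** Deciding whether two subsets of $[M]$ intersect takes $\Omega(M)$ bits of bounded-error randomized communication.

### 3.3 A Single Step

Let $a_i,b_j,v_j,E_i$ be the rows of $A_1,A_2,A_3,E$. Define
$$F(q)=\frac{\sum_j e^{\langle q,b_j\rangle/d}\,v_j}{\sum_j e^{\langle q,b_j\rangle/d}},$$
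and let $J(q)$ be its Jacobian. With $q_i=X^\top a_i$, the chain rule gives
$$\nabla L(X)=\sum_i a_i\,(F(q_i)-E_i)^\top J(q_i).\tag{1}$$

**Lemma 3.3 ([AS24]).** Let $d=O(\log n)$, and let all entries have $O(\log n)$ bits. Then $\nabla L(X)$ can be computed to any inverse-polynomial accuracy in time $n^{2+o(1)}$. If $\|A_1X\|_\infty,\|A_2\|_\infty=o(\sqrt{\log n})$, then time $n^{1+o(1)}$ suffices.

**Lemma 3.4.** Let $\Delta=-\nabla f(X)+e$ and $H(u)=2I-\nabla^2f(X+u\Delta)$. Then
$$f(X)-f(X+\Delta)=\int_0^1(1-u)\,\Delta^\top H(u)\Delta\,du-\langle e,\Delta\rangle.$$
If $\|\nabla^2f\|\le1$ on the segment from $X$ to $X+\Delta$, this is at least $\|\Delta\|^2/4-\|e\|^2$.

*Proof.* Use Taylor's formula with integral remainder and $\langle\nabla f(X),\Delta\rangle=\langle e,\Delta\rangle-\|\Delta\|^2$. For the second claim, the integral is at least $\|\Delta\|^2/2$, while $\langle e,\Delta\rangle\le\|\Delta\|^2/4+\|e\|^2$. ∎

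## 4 General Upper Bound

In this section, $d=O(\log n)$ and $T,1/\epsilon\le\mathrm{poly}(n)$. We first show that, for small entries, the data can be replaced by a short summary.

**Lemma 4.1.** Let $B=o(1)$. In one pass, with time $n^{1+o(1)}$ and memory $n^{o(1)}$, one can compute a summary of the training set with the following property. Given any $X\in\Omega$ with $O(\log n)$-bit entries, it yields $\nabla f(X)$ to error $\epsilon/2$ in time $n^{o(1)}$.

*Proof.* We treat each sequence separately. By Eq. (1), each entry of the gradient is a sum of $d+1$ expressions
$$\sum_i c_i\,\varphi(X^\top a_i).$$
Here $c_i$ is an entry of $a_i$, possibly multiplied by an entry of $-E_i$, and $\varphi$ is an entry of $F^\top J$ or of $J$.

For complex $q$ with $\|q\|_\infty\le1/B$, every exponent in $F(q)$ has modulus at most $1$. The denominator then has real part at least $n\cos(1)/e$. Hence $\varphi$ is holomorphic and bounded by $\mathrm{poly}(n)$ on this polydisc.

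Let $\varphi_p$ be the degree-$p$ Taylor polynomial of $\varphi$ at $0$. For $\|q\|_\infty\le B$, Cauchy's estimate for $z\mapsto\varphi(zq)$ on $|z|\le B^{-2}$ gives
$$|\varphi(q)-\varphi_p(q)|\le\mathrm{poly}(n)\,B^{2p}.$$
Since $B=o(1)$, some $p=o(\log n)$ achieves the required accuracy. There are $\binom{d+p}{p}=n^{o(1)}$ monomials of degree at most $p$.

During the pass, accumulate the Taylor coefficients of the numerator and denominator of $F$ up to degree $p+1$. Truncated power series arithmetic then gives every $\varphi_p$. Also accumulate $\sum_i c_i\,\mu(a_i)$ for every monomial $\mu$ of degree at most $p$.

Given $X$, expand the polynomial $a\mapsto\varphi_p(X^\top a)$ and pair its coefficients with these sums. This takes $n^{o(1)}$ operations on rationals with $\widetilde O(1)$ bits. ∎

We next bound how far a stable run can travel. At $s=2$ the run may oscillate forever, so we compare iterates two steps apart.

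**Lemma 4.2.** Let $s\le2$. Every $\min(\epsilon,1/T)$-run of length at most $T$ from $X_0$ satisfies $\sum_t\|X_{t+2}-X_t\|=\widetilde O(\sqrt T)$.

*Proof.* The run lies in $\Omega$, whose diameter is at most $R=2d\log n$. The exact first step also lies in $\Omega$, so $\|\nabla f(X_0)\|\le R$. Hence $f(X_0)-f(X)\le2R^2$ for all $X\in\Omega$.

Let $\Delta_t,e_t,H_t$ be the quantities of Lemma 3.4 for step $t$, and let $P_t$ be the integral there. Summing that lemma gives $\sum_tP_t\le2R^2+R$. Moreover $0\preceq H_t(u)\preceq4I$, so $\|H_t(u)\Delta_t\|^2\le4\Delta_t^\top H_t(u)\Delta_t$. We have
$$\begin{aligned}
\|X_{t+2}-X_t\|&=\Big\|\int_0^1H_t(u)\Delta_t\,du+e_{t+1}-e_t\Big\|\\
&\le\int_0^{1-1/T}\|H_t(u)\Delta_t\|\,du+\frac{4R+2}{T}\\
&\le2\sqrt{P_t\log T}+\frac{4R+2}{T},
\end{aligned}$$
where the first step integrates the Hessian from $X_t$ to $X_{t+1}$, the second uses $\|H_t(u)\Delta_t\|\le4R$, and the third is Cauchy–Schwarz with the weights $1-u$ and $1/(1-u)$. Now sum over $t$ and apply Cauchy–Schwarz again. ∎

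**Theorem 4.3 (Formal version of Theorem 1.6).** Let $B\le n^{o(1)}$. Put $\mathcal C=n$ if $B=o(\sqrt{\log n})$, and $\mathcal C=n^2$ otherwise. For every constant $\delta>0$, $\mathsf{Train}$ can be solved deterministically in time

- **Part 1.** $T\mathcal C\,n^{o(1)}$ for any $s$,
- **Part 2.** $(n+T)\,n^{o(1)}$ for any $s$, if $B=o(1)$,
- **Part 3.** $O((\sqrt T\,\mathcal C+T)\,n^\delta)$, if $s\le2$.

*Proof.* For Parts 1 and 2, take the steps one at a time using Lemma 3.3 and Lemma 4.1, respectively, and round each iterate to $O(\log n)$ bits. By induction the iterates form an $\epsilon$-run, and so stay in $\Omega$.

For Part 3, we may decrease $\epsilon$ so that $\epsilon\le1/T$. An order-$j$ partial derivative of a softmax weight with respect to entries of $X$ has magnitude $O_j(B^{2j})$. Hence there is a constant $C_0$ such that, for each fixed $j$, all order-$j$ partial derivatives of $f$ are bounded by $n^{C_0+o(1)}$ everywhere. So for some constant $p$, the degree-$p$ Taylor polynomial of $\nabla f$ at any center has error at most $\epsilon/3$ within distance $n^{-\delta/2}$.

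Finite differences compute this polynomial, with further error $\epsilon/3$, from $d^{O(p)}=\widetilde O(1)$ gradients of inverse-polynomial accuracy. These gradients are taken within distance $1/\mathrm{poly}(n)$ of the center. For a center in $\Omega$, Lemma 3.3 therefore applies with entry bound $B+1$.

Keep one polynomial for even $t$ and one for odd $t$. If $X_t$ is farther than $n^{-\delta/2}$ from the center for its parity, rebuild that polynomial at $X_t$. Then take the step using the polynomial, in $\widetilde O(1)$ time. This produces an $\epsilon$-run, and by Lemma 4.2 there are $\widetilde O(\sqrt T\,n^{\delta/2})$ rebuilds. ∎

In the streaming model, $\eta$ and $X_0$ are known in advance, and each pass presents the tokens $(a_i,b_i,v_i,E_i)$ in order.

**Corollary 4.4.** With memory $n^{o(1)}$, one pass suffices if $B=o(1)$. If $B=o(\sqrt{\log n})$, then $O(T^\gamma n^\delta)$ passes suffice for every constant $\delta>0$.

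*Proof.* The first claim follows from Lemma 4.1. For the second, it is enough to compute a gradient in two passes, which we do as in [AS23, AS24]. All exponents in $F$ have magnitude $o(\log n)$, so a Taylor polynomial of degree $o(\log n)$ approximates $\exp$ to any inverse-polynomial accuracy. One pass accumulates the $n^{o(1)}$ sums over keys that then determine $F$ and $J$. A second pass adds up Eq. (1). ∎

## 5 General Lower Bound

Section 5.1 states three tools. Section 5.2 combines them into a training instance, and Section 5.3 derives the lower bounds.

### 5.1 Three Tools

The first tool creates a gap. It is proved in Appendix A.

**Lemma 5.1 (Gap instances).** Fix $k\in\{2,3\}$, $c\ge1$ and $\delta>0$. In time $\widetilde O(n^{1+\delta})$, a $k$-OV instance in dimension $c\log n$ can be turned into at most $n^\delta$ new instances, each with $k$ lists of $n$ vectors in dimension $O(\log n)$. For some constant $g>0$ and integer $\tau=\Theta(\log n)$:

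- every tuple of every new instance has value at most $\tau$;
- if the input has a tuple of value $0$, some new tuple has value $\tau$;
- otherwise, all new tuples have value at most $(1-g)\tau$.

The second tool says that attention with entries of constant size expresses a rich class of functions. It is proved in Appendix B.

**Definition 5.2.** An *exponential sum* is a function $\sum_i c_i\exp\langle a_i,\xi\rangle$ of $O(\log n)$ variables, with $|c_i|\le\mathrm{poly}(n)$ and $\|a_i\|_\infty=O(1)$.

We may also allow each term to be multiplied by a monomial of constant degree. Indeed, replace each factor $\xi_j$ by $(e^{\rho\xi_j}-1)/\rho$, with $\rho=1/\mathrm{poly}(n)$. This multiplies the number of terms by $O(1)$, and gives any desired inverse-polynomial closeness on $\|\xi\|_\infty\le4$.

**Lemma 5.3 (From exponential sums to attention).** Fix $\beta\in(0,1]$. Let $h\in\{0,\pm1\}^d$, and let $G$ be an exponential sum on $\mathbb R^d$ with $n^{1-\Omega(1)}$ terms. In time $\widetilde O(n)$ one can build a sequence such that

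- $\|A_1\|_\infty\le\beta/100$ and $\|A_2\|_\infty\le\beta$;
- its loss is $n^{-200}$-close to $X\mapsto G(Xh)$ on $\{X:\|Xh\|_\infty\le4\}$;
- each term of $G$ determines its own $O(\log n)$ rows of $A_1$ and $E$, the other rows are zero, and $A_2,A_3$ do not depend on $G$.

The third tool is the track. It is constructed in Appendix C.

**Lemma 5.4 (Tracks).** Let $\gamma\in\{1/2,1\}$, and let $z_1,\dots,z_M\in\{0,1\}^{d_0}$ with $M\le n$ and $d_0=O(\log n)$. There is a function $G=Q+G_1$ of $O(\log n)$ variables, which include a block $\zeta\in\mathbb R^{d_0}$. There are also a convex set $U$ with all coordinates in $[-2,2]$, and a Boolean starting point depending only on $z_1$. They satisfy the following.

- **Part 1.** If $\gamma=1/2$, then $Q=0$. If $\gamma=1$, then $Q$ is the sum of the squares of some of the variables. On $U$ we have $\|\nabla^2G_1\|=o(1)$, and $\zeta$ is within $1/\log n$ of the convex hull of the $z_m$.
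- **Part 2.** Every $n^{-20}$-run of $G$ of length at most $n^2$ from the starting point stays in $U$, at distance at least $1/n$ from its boundary.
- **Part 3.** For some $T_0=\widetilde O(M^{1/\gamma})$, every such run of length at least $T_0$ has, for each $m\in[M]$, an iterate with $\|\zeta-z_m\|\le1/\log n$.
- **Part 4.** On $U$, both $G_1$ and $G$ are $n^{-200}$-close to exponential sums with $\widetilde O(M)$ terms, which can be computed in time $\widetilde O(M)$.

The construction makes one random choice, which is independent of the $z_m$ and fails with probability at most $n^{-6}$.

### 5.2 One Run Tests Many Vectors

**Lemma 5.5.** Fix $k\in\{2,3\}$, $\beta\in(0,1]$ and $s,\delta,g>0$, and let $T^\gamma\le n$. Suppose we are given Boolean vectors of dimension $O(\log n)$, forming

- $k-1$ lists of size at most $n^{1-\delta}$, and
- a last list $z_1,\dots,z_M$ with $M\le T^\gamma n^{-\delta}$,

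such that every tuple has value at most $\tau=\Theta(\log n)$. In time $\widetilde O(n)$ one can build a valid instance of $\mathsf{Train}(n,O(\log n),B,s,T,n^{-40})$ such that any correct output distinguishes the following cases:

- **Yes:** some tuple has value $\tau$.
- **No:** all tuples have value at most $(1-g)\tau$.

For $k=2$, the instance has one sequence and $B=\beta$. For $k=3$, it has $B=O(\sqrt{\log n})$.

*Proof.* Take the track through $z_1,\dots,z_M$. Our assumptions give $T_0\le T\le n^2$.

Form a vector $\xi\in\mathbb R^d$ from the track variables, registers $r_1,\dots,r_\tau$, and unused variables that make $d$ a power of four. Its initial value $\xi_0$ consists of the starting point of the track, registers equal to $1$, and zeros. Let $U^*$ be the product of $U$, the intervals $[1-1/n,1+1/n]$ for the registers, and $[-1,1]$ for the unused variables. We set $\eta=1$ and $\epsilon=n^{-40}$.

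Fix a perfect square $\lambda=O(1)$ with $\lambda g\tau\ge10\log n$. Define the *score*
$$S(x,\xi)=\exp\Big(\lambda\langle x,\zeta\rangle-\lambda\sum_{l=1}^\tau r_l\Big).$$
For $k=2$, the vector $x$ ranges over the first list. For $k=3$, it ranges over the products $x_i\circ y_j$ of vectors from the first two lists.

By Part 1 of Lemma 5.4, $\langle x,\zeta\rangle\le\max_m\langle x,z_m\rangle+o(1)$ on $U^*$. The following facts therefore hold on $U^*$, even if the exponents are perturbed by $o(1)$.

1. All scores are at most $2$.
2. In the No case, all scores are at most $2n^{-10}$.
3. In the Yes case, there is an $m$ such that some score is at least $1/2$ whenever $\|\zeta-z_m\|\le1/\log n$.

**The case $k=2$.** Define the convex set
$$\Omega=\{X:\ X\mathbf 1\in U^*,\ \|X-X\mathbf 1\mathbf 1^\top/d\|\le1/n\},$$
and put $X_0=\xi_0\mathbf 1^\top/d$. By Lemma 5.3 with $h=\mathbf 1$ and Part 4 of Lemma 5.4, one sequence has a loss $f$ that is $n^{-100}$-close on $\Omega$ to
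$$\frac1d\Big(G(\xi)+n^{-30}\sum_xS(x,\xi)\Big),\qquad\xi=X\mathbf 1.$$

By fact 1, the score term has gradient and Hessian $\widetilde O(n^{-29})$. The linear map $X\mapsto X\mathbf 1/\sqrt d$ has norm $1$. So on $\Omega$, the norm $\|\nabla^2f\|$ is $o(1)$ if $\gamma=1/2$, and at most $2+o(1)$ if $\gamma=1$. In both cases it is at most $s$. Every column of a matrix in $\Omega$ has $\ell_1$ norm at most $3$, so $\|A_1X\|_\infty\le\beta$.

Consider an $\epsilon$-run with $X_0,\dots,X_t\in\Omega$. Up to time $t+1$, the track variables of $X\mathbf 1$ form an $n^{-20}$-run of $G$. The remaining variables, and the matrix $X-X\mathbf 1\mathbf 1^\top/d$, move by $\widetilde O(n^{-29})$ per step. Part 2 of Lemma 5.4 gives $X_{t+1}\in\Omega$, so the promise holds by induction.

Since $G$ does not depend on the registers, step $t$ changes $r_1$ by
$$\lambda n^{-30}\sum_xS(x,\xi_t)\pm\widetilde O(n^{-40}).\tag{2}$$

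**The case $k=3$.** We now store $\xi$ on the diagonal, writing $X=\mathrm{diag}(\xi)+X^{\rm off}$ and $X_0=\mathrm{diag}(\xi_0)$. Let $h_1,\dots,h_d$ be the rows of a Hadamard matrix, and define the convex set
$$\Omega=\{X:\ h_c\circ Xh_c\in U^*\text{ for all }c\in[d],\ \|X^{\rm off}\|\le n^{-2}\}.$$
The average of the vectors $h_c\circ Xh_c$ is $\xi$. Hence $X\in\Omega$ implies $\xi\in U^*$ and $\mathrm{diag}(\xi)\in\Omega$.

Put $s_0=\min(s,1)/2$. We build $f$ to be $n^{-100}$-close on $\Omega$ to
$$Q(\xi)+\frac{s_0}{2}\|X^{\rm off}\|^2+\frac1d\sum_{c=1}^dG_1(h_c\circ Xh_c)+L_{\rm data}(X).\tag{3}$$
The first two terms are a sum of quadratic functions of the columns of $X$. Lemma 5.3 realizes them with $d$ sequences, taking $h$ to be each standard basis vector. It realizes the third term with $d$ further sequences.

The last term is the loss of one more sequence, defined as follows.

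- Query $i$ is $\sqrt{\lambda d}$ times the vector with $x_i$ on the block $\zeta$, ones on the registers, and zeros elsewhere. Its target is $(-n^{-15},0,\dots,0)$.
- Key $j$ is $\sqrt{\lambda d}$ times the vector with $y_j$ on the block $\zeta$, minus ones on the registers, and zeros elsewhere. Its value is $(n^{-15},0,\dots,0)$.
- All other rows are zero. Let $n'\in[n/2,n]$ be the number of zero keys.

Let $S_i$ be the sum of the exponentiated logits of query $i$ over the nonzero keys. On $\Omega$ we have $S_i=(1\pm o(1))\sum_jS(x_i\circ y_j,\xi)\le n$. Up to an additive constant,
$$L_{\rm data}=\frac{n^{-30}}2\sum_i\Big(1+\frac{S_i}{S_i+n'}\Big)^2.$$
Its gradient and Hessian are $\widetilde O(n^{-29})$.

We now check the promise. The map $X\mapsto d^{-1/2}(h_c\circ Xh_c)_{c\in[d]}$ is an isometry, so the third term of Eq. (3) has Hessian $o(1)$ on $\Omega$. Hence
$$\|\nabla^2f\|\le\max(\|\nabla^2Q\|,s_0)+o(1)\le s.$$
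Columns again have $\ell_1$ norm at most $3$, so we may take $B=3\sqrt{\lambda d}$.

Since $\sum_ch_ch_c^\top=dI$, the gradient of the third term at $\mathrm{diag}(\xi)$ is exactly $\mathrm{diag}(\nabla G_1(\xi))$. Its gradient at $X$ differs from this by $o(1)\|X^{\rm off}\|$. So as long as $X_t\in\Omega$,
$$\|X_{t+1}^{\rm off}\|\le(1-s_0+o(1))\,\|X_t^{\rm off}\|+\widetilde O(n^{-29}).$$
Thus the off-diagonal part stays $\widetilde O(n^{-29})$, and the track variables form an $n^{-20}$-run of $G$. The other diagonal entries move by $\widetilde O(n^{-29})$ per step. The margin $1/n$ in Part 2 of Lemma 5.4 then gives $X_{t+1}\in\Omega$.

In Eq. (3), only $L_{\rm data}$ depends on the diagonal entry $r_1$, and $\partial S_i/\partial r_1=-\lambda S_i$. Hence step $t$ changes $r_1$ by
$$\Theta(n^{-31})\sum_xS(x,\xi_t)\pm\widetilde O(n^{-40}).\tag{4}$$

**Reading the answer.** Sum Eq. (2) or Eq. (4) over the $T\le n^2$ steps. All main terms are nonnegative, and the errors total $\widetilde O(n^{-38})$. In the Yes case, fact 3 and Part 3 of Lemma 5.4 give a final value $r_1\ge1+\Omega(n^{-31})$. In the No case, fact 2 gives $r_1\le1+O(n^{-37})$. Comparing $r_1$ with $1+n^{-33}$ separates the two cases. ∎

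### 5.3 Putting It Together

**Theorem 5.6 (Formal version of Theorem 1.5).** Fix $k\in\{2,3\}$, $s>0$, $\beta\in(0,1]$ and $0<\alpha\le1/\gamma$, and let $T=\lceil n^\alpha\rceil$. Assume the $k$-OV hypothesis. For every $\delta>0$ there is $C$ such that no bounded-error randomized algorithm solves $\mathsf{Train}(n,d,B,s,T,n^{-40})$, with $d\le C\log n$ and $C\log n$-bit numbers, in time
$$O(T^\gamma n^{k-1-\delta}).$$
Here $B=\beta$ and there is one sequence if $k=2$, and $B=C\sqrt{\log n}$ if $k=3$.

*Proof.* We may assume $\delta<\alpha\gamma$. Let $c$ be given by Hypothesis 3.1 for $\delta/2$, and put $\delta'=\delta/10$. Apply Lemma 5.1 with $\delta'$ to a $k$-OV instance in dimension $c\log n$.

In each new instance, split the first $k-1$ lists into groups of size $\lfloor n^{1-\delta'}\rfloor$, and the last list into groups of size $\lfloor T^\gamma n^{-\delta'}\rfloor$. Choosing one group from each list gives $O(n^{1+4\delta'}/T^\gamma)$ subproblems in total. Apply Lemma 5.5 to each of them, making the random choice of Lemma 5.4 only once. This determines $C$.

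Suppose the stated algorithm exists. Run it $O(\log n)$ times on each subproblem and take the majority answer. Accept if some subproblem answers Yes. By Lemma 5.1, this decides $k$-OV with high probability.

Since $T^\gamma\ge n^\delta$, each subproblem costs $\widetilde O(T^\gamma n^{k-1-\delta})$, including its construction. The total time is $\widetilde O(n^{k-0.6\delta})$, a contradiction. ∎

**Theorem 5.7 (Unconditional lower bound on passes).** Fix $s,B,\delta>0$ and $0<\alpha\le1/\gamma$, and let $T=\lceil n^\alpha\rceil$. Suppose a bounded-error randomized streaming algorithm solves $\mathsf{Train}(n,O(\log n),B,s,T,n^{-40})$ on one sequence, with $p$ passes and $m$ bits of memory. Then $pm=\Omega(T^\gamma n^{-\delta})$.

*Proof.* We may assume $\delta<\alpha\gamma$. Let $M=\lfloor T^\gamma n^{-\delta}\rfloor$. Fix $u_2,\dots,u_M\in\{0,1\}^\tau$ with $\tau=\Theta(\log n)$ and pairwise Hamming distances at least $\tau/4$. Put $c_i=(u_i,\mathbf 1-u_i)$. Then $\langle c_i,c_i\rangle=\tau$, and $\langle c_i,c_j\rangle\le3\tau/4$ for $i\ne j$.

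Alice and Bob hold subsets of $\{2,\dots,M\}$. Alice sets $z_i=c_i$ for $i$ in her set, and $z_i=0$ for all other $i\in[M]$. Bob's list consists of the $c_i$ with $i$ in his set.

Apply Lemma 5.5 with $k=2$ and $\beta=\min(B,1)$. By Lemma 5.3, Alice can write the tokens for the track in the first half of the sequence, and Bob can write the tokens for the scores in the second half. The keys, the values and $X_0$ depend on neither input. Simulating the algorithm decides whether the sets intersect with $O(pm)$ bits of communication. Fact 3.2 completes the proof. ∎

## 6 Conclusion

The cost of one gradient does not determine the cost of training. For $T\le n$, a run of $T$ steps costs as much as $1$, $\sqrt T$ or $T$ gradients, according to the entry bound and the learning rate. In the last two rows of the table, the bounds for $s\le2$ remain tight up to $T=n^2$.

Our results concern full-batch gradient descent in the worst case, at inverse-polynomial accuracy. The hard instances use polynomially large targets, as the model of [AS24] permits. We leave open the complexity of longer runs, of coarser accuracy, and of reaching the same loss as gradient descent by some other route.

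# Appendix

**Roadmap.** Appendix A proves Lemma 5.1, Appendix B proves Lemma 5.3, and Appendix C proves Lemma 5.4.

## A Gap Instances

**Fact A.1 ([GS96, SAK+01]).** Fix a prime $q\ge13$. For every $N=q^j(q-1)$ with $j\ge1$, one can construct in time $\mathrm{poly}(N)$ linear codes $\mathcal A,\mathcal B\subseteq\mathbb F_{q^2}^N$ such that

- $\mathcal A$ has dimension at least $N/12$,
- $\mathcal B$ has distance at least $N/2$,
- entrywise products of at most three words of $\mathcal A$ lie in $\mathcal B$.

These are the one-point codes of degrees $\lfloor N/6\rfloor$ and $3\lfloor N/6\rfloor$ on the $j$-th Garcia–Stichtenoth curve, whose genus is at most $q^j$.

*Proof of Lemma 5.1.* Let $q$ be a large constant prime. Let $N$ be the largest length in Fact A.1 that is at most $(\log n)/q$, so $N>(\log n)/q^2$. Fix a set $I$ of $\lceil N/12\rceil$ positions on which the words of $\mathcal A$ take all possible values.

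Cut each input vector into blocks of length $|I|$, padding with zeros. Encode each block by a word of $\mathcal A$ that agrees with it on $I$. Group the block indices into as few bundles of size at most $q-1$ as possible. Their number $b$ is $O(1)$, and
$$\tau:=bN\le\frac{12c\log n}{q-1}+2N.$$

Given a tuple and a bundle, multiply the $k$ codewords of each block entrywise, and sum over the bundle. This gives a word $\pi\in\mathcal B$. Each entry of $\pi$ on $I$ is a sum of fewer than $q$ zeros and ones. Hence the tuple has value $0$ exactly when all $b$ of its words vanish on $I$.

Enumerate all guesses of $b$ words of $\mathcal B$ that vanish on $I$. For $q$ large, there are at most $q^{2\tau}\le n^\delta$ guesses. A guess defines $\tau$ tests, one for each bundle and position, and each test compares $\pi$ with the guessed word there. A tuple of value $0$ passes all tests for the correct guess. Any other tuple fails at least $N/2$ tests for every guess.

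A test reads a string of constant length from each of the $k$ vectors. Create one coordinate for each test and each accepted $k$-tuple of strings. A vector has a $1$ in this coordinate when its own string matches. The new value of a tuple is then the number of tests it passes. The dimension is $O(\tau)$, and we may take $g=1/(2b)$. ∎

## B From Exponential Sums to Attention

*Proof of Lemma 5.3.* Decrease $\beta$ to a power of two. Use the four keys $-\beta h,0,0,\beta h$, each repeated $n/4$ times. Put $\varsigma=n^{-200}$. The copies of the last key have value $(\varsigma,0,\dots,0)$, and all other values are zero.

Write $\xi=Xh$. A query $a$ has output $\varsigma\,\psi(\beta\langle a,\xi\rangle/d)$ in the first coordinate, where
$$\psi(u)=\frac{e^u}{e^{-u}+2+e^u}=\sigma(u)^2=\sigma(u)-\sigma'(u),\qquad\sigma(u)=\frac1{1+e^{-u}}.$$
With target $(-c/\varsigma,0,\dots,0)$, its loss is a constant plus $c\psi+\varsigma^2\psi^2/2$. The terms $\varsigma^2\psi^2/2$ are together $n^{-300}$-close to zero, and zero queries contribute constants. It remains to approximate one term $\exp\langle a,\xi\rangle$ by $O(\log n)$ multiples of such functions $\psi$.

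**Taylor coefficients.** For odd $i$, the partial fraction expansion of $\tanh$ shows that the $i$-th Taylor coefficient of $\sigma$ is
$$\sigma_i=\pm2\pi^{-i-1}\sum_{j\ge1\text{ odd}}j^{-i-1}.$$
The coefficients of positive even order vanish. So the coefficients of $\psi$ are $\psi_0=1/4$, $\psi_i=\sigma_i$ for odd $i$, and $\psi_i=-(i+1)\sigma_{i+1}$ for even $i\ge2$. In all cases,
$$4^{-i-2}\le|\psi_i|\le1.$$

**Matching coefficients.** Choose a constant $\beta'>0$ with $\|\beta'a\|_\infty\le\beta/110$. Put
$$u=\beta\beta'\langle a,\xi\rangle/d,\qquad R=d/(\beta\beta')=O(\log n).$$
Then $\exp\langle a,\xi\rangle=e^{Ru}$, and $|u|\le1/22$ for all complex $\xi$ with $\|\xi\|_\infty\le5$. For $j=0,\dots,p$, the query $(j/p)\beta'a$ gives the function $\psi(ju/p)$. Define $c_0,\dots,c_p$ by the Vandermonde system
$$\sum_{j=0}^pc_j\,(j/p)^i=\frac{R^i}{i!\,\psi_i},\qquad i=0,\dots,p.$$

Each right side has magnitude at most $16e^{4R}$. The coefficients of the $j$-th Lagrange polynomial for the nodes $0,1/p,\dots,1$ have absolute sum at most $2^pp^p/(j!(p-j)!)$. These bounds add up to $4^pp^p/p!\le11^p$. Hence $\sum_j|c_j|\le16e^{4R}11^p$, and
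$$\Big|\sum_jc_j\psi(ju/p)-e^{Ru}\Big|\le17e^{4R}11^p\sum_{i>p}22^{-i}\le e^{4R}2^{-p},$$
where the first step holds because the two series agree up to degree $p$.

Some $p=O(\log n)$ makes this smaller than any prescribed inverse polynomial, while all $c_j$ remain polynomially bounded. Cauchy's estimates transfer the bound to the gradient and Hessian on $\|\xi\|_\infty\le4$. Finally, round the queries and targets to $O(\log n)$ bits. With a large enough constant this preserves the accuracy, since the gradient and Hessian of the loss are $\mathrm{poly}(n)$-Lipschitz in these numbers. ∎

## C Construction of the Tracks

Section C.1 defines a curve shared by both tracks. Sections C.2 and C.3 prove Parts 1–3 of Lemma 5.4 for $\gamma=1/2$ and $\gamma=1$, respectively. Section C.4 proves Part 4.

### C.1 The Curve

Put $\ell=\lceil1000\log n\rceil$ and $\Theta=20M$. We identify $\mathbb C^\ell$ with $\mathbb R^{2\ell}$ and use the real inner product. Draw $\omega_1,\dots,\omega_\ell$ independently and uniformly from $[0,1]$. Let $R_\theta$ be the rotation that multiplies coordinate $j$ by $e^{\mathrm i\omega_j\theta}$, and put $\Gamma(\theta)=R_\theta\mathbf 1$.

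For $\theta\ge4$, the mean of $\cos(\omega_j\theta)$ is at most $1/4$. By Hoeffding's inequality, the average over $j$ exceeds $3/8$ with probability at most $e^{-\ell/128}$. This average is $1$-Lipschitz in $\theta$. A union bound over a grid of spacing $1/8$ shows that, with probability at least $1-n^{-6}$,
$$\|\Gamma(\theta)-\Gamma(\theta')\|^2\ge\ell\qquad\text{whenever }4\le|\theta-\theta'|\le20n.\tag{5}$$
We assume this from now on.

Let $P=\{w\in\mathbb C^\ell:|w_j|^2\le1+1/\ell\text{ for all }j\}$. Define
$$\phi_\theta(w)=\exp\big(2\langle w,\Gamma(\theta)\rangle-2\ell\big).$$
On $P$ we have $\phi_\theta(w)\le\exp(1-\|w-\Gamma(\theta)\|^2)$.

Call $\theta\in[0,\Theta]$ *near* $w$ if $\|w-\Gamma(\theta)\|<\sqrt\ell/2$. By Eq. (5), any two values near $w$ differ by less than $4$. If $\theta$ is not near $w\in P$, then $\phi_\theta(w)\le3n^{-250}$.

Set $z(\theta)=z_m$ for $20(m-1)\le\theta<20m$, and $I_m=[20m-16,20m-4]$. Let $\mathcal H$ be the convex hull of the $z_m$. Define
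$$K(w)=\int_0^\Theta\Big(1+\frac\theta\Theta\Big)\phi_\theta(w)\,d\theta,\qquad Z(w)=\int_0^\Theta\Big(1+\frac\theta\Theta\Big)\phi_\theta(w)\,z(\theta)\,d\theta.$$

**Lemma C.1.** For every $w\in P$, the following hold.

- **(a)** $0<K\le22$ and $Z/K\in\mathcal H$. The first two derivatives of $K$ and $Z$ are $\widetilde O(1)$.
- **(b)** If $\|w-\Gamma(\theta_0)\|\le1/\ell$ for some $\theta_0\in[0,\Theta]$, then $K\ge2/\ell$.
- **(c)** If $K\ge1/\ell$, then $\|w-\Gamma(\theta)\|\le\sqrt\ell/8$ for some $\theta\in[0,\Theta]$.
- **(d)** If $K\ge1/\ell$ and some $\theta\in I_m$ is near $w$, then $\|Z/K-z_m\|\le n^{-200}$. For $m=1$, the same holds if $0$ is near $w$.

*Proof.* (a) The near values contribute at most $2\cdot4\cdot e<21.8$ to $K$, and the others contribute $o(1)$. Each differentiation of $\phi_\theta$ multiplies its norm by $2\sqrt\ell$.

(b) If $|\theta-\theta_0|\le\ell^{-1/2}$, then $\|\Gamma(\theta)-\Gamma(\theta_0)\|\le1$, so $\phi_\theta(w)\ge e^{-1-2/\sqrt\ell}\ge1/3$. Hence $K\ge1/(3\sqrt\ell)$.

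(c) Otherwise $K\le2\Theta e^{1-\ell/64}<1/\ell$.

(d) Every near value has $z(\theta)=z_m$, and the other values contribute $O(n^{-249})$ to $K$. ∎

Write $x=(w,\zeta)$, and put
$$x_0=(\Gamma(0),z_1),\qquad U_0=P\times\{\zeta:\mathrm{dist}(\zeta,\mathcal H)\le1/\ell\}.$$
Let $\epsilon_0=n^{-20}$, and let $\nu=\ell^{-C}$ for a sufficiently large constant $C$.

### C.2 The Stable Track

Take $U=U_0$, the starting point $x_0$, and $G=G_1=\nu V$, where
$$V=-K(w)+\ell^6W,\qquad W=\sum_j(|w_j|^2-1)^2+\|K(w)\zeta-Z(w)\|^2.$$
By Lemma C.1(a), the gradient and Hessian of $G$ are at most $\ell^{-2}$ on $U$. This proves Part 1.

**The run stays in the valley.** Suppose $x\in U$ and $V(x)\le-1/\ell$. Then $K\ge1/\ell$ and $W\le22/\ell^6$, so
$$\big||w_j|^2-1\big|\le5/\ell^3\ \text{ for all }j,\qquad\|\zeta-Z/K\|\le5/\ell^2.\tag{6}$$
In particular, $U$ contains the ball of radius $1/(3\ell)$ around $x$. A step from $x$ has length at most $2\ell^{-2}$, so it stays in $U$. By Lemma 3.4, it increases $V$ by at most $\epsilon_0^2/\nu$.

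Parts (b) and (d) of Lemma C.1 give $V(x_0)\le-2/\ell+n^{-300}$. By induction, $x_t\in U$ and $V(x_t)\le-1/\ell$ for all $t\le n^2$. This proves Part 2. Since $G\ge-22\nu$ on $U$, Lemma 3.4 also gives
$$\sum_t\|x_{t+1}-x_t\|^2=O(1).\tag{7}$$

**The run does not stall.** At an iterate, consider the direction $\dot w=(\mathrm i\omega_jw_j)_j$, which is tangent to the rotation $R_\theta w$. The derivative of $\phi_\theta(w)$ in this direction is $-\partial_\theta\phi_\theta(w)$. If $\Theta$ is not near $w$, then the derivative of $K$ is
$$\dot K=\phi_0(w)-2\phi_\Theta(w)+\frac1\Theta\int_0^\Theta\phi_\theta(w)\,d\theta\ \ge\ \frac K{2\Theta}-6n^{-250}\ \ge\ \frac1{3\Theta\ell},$$
where the first step is integration by parts, the second uses $1+\theta/\Theta\le2$, and the third uses $K\ge1/\ell$.

Complete the direction by $\dot\zeta=(\dot Z-\dot K\zeta)/K$. Then every $|w_j|^2$ and the vector $K\zeta-Z$ have derivative zero, so $G$ has derivative $-\nu\dot K$. The direction has norm $\widetilde O(1)$. Hence $\|\nabla G\|\ge1/\widetilde O(M)$, and the same lower bound holds for the length of the step. By Eq. (7), $\Theta$ is near $w_t$ for some $t=\widetilde O(M^2)$.

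**The run visits every $z_m$.** By Lemma C.1(c), choose $\theta_t\in[0,\Theta]$ with $\|w_t-\Gamma(\theta_t)\|\le\sqrt\ell/8$, starting from $\theta_0=0$. Both $\theta_t$ and $\theta_{t+1}$ are near $w_{t+1}$, so $|\theta_{t+1}-\theta_t|<4$. When $\Theta$ is near $w_t$, we have $\theta_t>\Theta-4$. By then the sequence $\theta_t$ has entered every interval $I_m$. At such a time, Lemma C.1(d) and Eq. (6) give $\|\zeta_t-z_m\|\le1/\ell$. This proves Part 3. ∎

### C.3 The Unstable Track

Put $\mu=\nu/\ell^2$, and define the vector field
$$\Phi(w,\zeta)=\big(R_\mu w-w,\ \nu\,(Z(w)-K(w)\zeta)\big).$$
On $U_0$, both $\Phi$ and its first two derivatives are at most $\ell^{-2}$. The map $x\mapsto x+\Phi(x)$ moves $w$ along the curve and pulls $\zeta$ toward $Z/K$. It is not a gradient step, so we simulate it with additional variables.

Add a vector $u$ of the same dimension as $x$, and a scalar $v$. Let $\chi(v)=(15v-10v^3+3v^5)/8$, so that $\chi(\pm1)=\pm1$ and $\chi'(v)=\frac{15}8(1-v^2)^2$. Define
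$$Q=\|u\|^2+v^2,\qquad G_1=\langle\Phi(x),\ \chi(v)u-x\rangle.$$
Let $U$ be the product of $U_0$ with $[-2,2]$ for each new variable. Start from $x_0$, $u_0=x_0$ and $v_0=1$. On $U$ we have $\|\nabla^2G_1\|=O(\ell^{-3/2})$, which proves Part 1.

Let $\Phi'$ denote the Jacobian of $\Phi$. Up to errors of size $\epsilon_0$, a step is
$$\begin{aligned}
x_{t+1}&=x_t+\Phi(x_t)-\Phi'(x_t)^\top(\chi(v_t)u_t-x_t),\\
u_{t+1}&=-u_t-\chi(v_t)\Phi(x_t),\\
v_{t+1}&=-v_t-\chi'(v_t)\langle\Phi(x_t),u_t\rangle.
\end{aligned}$$
We prove the estimates below by induction on $t\le n^2$. Each estimate at time $t+1$ uses only that the earlier iterates lie in $U$.

**The scalar alternates in sign.** Write $v_t=(-1)^t(1+\delta_t)$. Then $|\delta_{t+1}|\le|\delta_t|+O(\delta_t^2)+\epsilon_0$, so $|\delta_t|\le2t\epsilon_0\le2n^{-18}$. Since $\chi'$ has double zeros at $\pm1$, we get $\chi(v_t)=(-1)^t+O(n^{-54})$.

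**The vector $u$ mirrors $x$.** Put $e_t=(-1)^tu_t-x_t$, so $e_0=0$. The first two update rules give
$$e_{t+1}=(I+\Phi'(x_t))^\top e_t+O(\epsilon_0),\qquad I+\Phi'=\begin{pmatrix}R_\mu&0\\ N&(1-\nu K)I\end{pmatrix},$$
where $\|N\|\le1$. Both diagonal blocks have norm at most $1$. So the $\zeta$-part of $e_t$ is $O(t\epsilon_0)$, and then its $w$-part is $O(t^2\epsilon_0)$. Therefore $\|e_t\|=O(n^{-16})$ and
$$x_{t+1}=x_t+\Phi(x_t)+O(n^{-16}).$$

**The run follows the curve.** Since $R_\mu$ is an isometry, $\|w_t-\Gamma(\mu t)\|=O(n^{-14})$. Also,
$$\zeta_{t+1}=(1-\nu K)\,\zeta_t+\nu K\cdot(Z/K)+O(n^{-16}),\tag{8}$$
with $K$ and $Z$ evaluated at $w_t$. Up to the error term, this is a convex combination of $\zeta_t$ and a point of $\mathcal H$. Hence $\mathrm{dist}(\zeta_t,\mathcal H)=O(n^{-14})$. All coordinates of $u_t$ and $v_t$ are at most $1+o(1)$ in magnitude. So the iterate lies in $U$ with margin $1/n$. This closes the induction and proves Part 2.

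Take $T_0=\lceil\Theta/\mu\rceil=\widetilde O(M)$. For each $m$, at least $11/\mu$ consecutive times $t<T_0$ have $\mu t\in I_m$. At these times, Lemma C.1 gives $K\ge2/\ell$ and $\|Z/K-z_m\|\le n^{-200}$. By Eq. (8), at the end of this period
$$\|\zeta-z_m\|\le\sqrt{d_0}\,e^{-22\ell}+O(n^{-14})\le1/\ell.$$
This proves Part 3. ∎

### C.4 From Integrals to Finite Sums

It remains to prove Part 4. For $w\in P$, the map $\theta\mapsto\phi_\theta(w)$ extends to an entire function. In the strip $|\mathrm{Im}\,\theta|\le1/\ell$, its exponent differs by $O(1)$ from the exponent at $\mathrm{Re}\,\theta$. So $\phi_\theta$ and its first two derivatives in $w$ are $\widetilde O(1)$ in this strip.

Cut $[0,\Theta]$ into intervals of length $\ell^{-2}$. On each interval, $z(\theta)$ is constant. By Cauchy's estimates, the integrands of $K$ and $Z$, together with their first two derivatives in $w$, are within $\widetilde O(\ell^{-\ell})$ of polynomials of degree $\ell$ in $\theta$.

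The $\ell$-point Gauss–Legendre rule has positive weights and is exact on these polynomials. It therefore replaces $K$ and $Z$ by sums $\sum_\theta c_\theta\phi_\theta$ and $\sum_\theta c_\theta\phi_\theta z(\theta)$. There are $\ell^3$ nodes per unit length, the total weight is at most $2\Theta$, and the error in the values and first two derivatives is $n^{-\omega(1)}$.

Each $\phi_\theta$ is a single term of an exponential sum. The functions $K$ and $Z$ enter both tracks linearly, except in $\|K\zeta-Z\|^2$, which becomes
$$\sum_{\theta,\theta'}c_\theta c_{\theta'}\,\phi_\theta(w)\phi_{\theta'}(w)\,\langle\zeta-z(\theta),\zeta-z(\theta')\rangle.$$
If $|\theta-\theta'|\ge4$, then one of the two nodes is not near $w$. Deleting all such pairs changes the gradient and Hessian on $U$ by $\widetilde O(\Theta^2n^{-250})$. Only $\widetilde O(M)$ pairs remain, and each product $\phi_\theta\phi_{\theta'}$ is again a single exponential.

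Thus $G_1$ and $G$ are $n^{-240}$-close to sums of $\widetilde O(M)$ exponentials multiplied by monomials of constant degree. Removing the monomials as described after Definition 5.2 proves Part 4. All nodes and coefficients can be computed to $O(\log n)$ bits in total time $\widetilde O(M)$. ∎
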